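# Adaptive and minimax estimation for stochastic damping Hamiltonian systems under complete or partial discrete observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary stochastic damping Hamiltonian system $Z=(X,Y)$ is observed at $n$ times with step $\delta\le 1$. We estimate its stationary density in mean integrated squared error (MISE) on $\mathbb R^2$, either from $Z$ or from the position $X$ alone, and we improve the oracle inequalities of Comte, Prieur and Samson [2017] in both cases. Our selection rule involves no mixing coefficient and no constant to calibrate. For complete observations, its leading constant tends to one uniformly in $\delta$. On Nikol'skii classes of regularity $(a_1,a_2)$, with harmonic mean $\bar a$ and $a_2\le 2a_1$, it attains the rate $n^{-\bar a/(\bar a+1)}+(n\delta)^{-4a_1/(4a_1+1)}$ instead of $(n\delta)^{-\bar a/(\bar a+1)}$. For $a_1,a_2>1$, we prove that this rate is minimax for every step. If $a_2>2a_1$, we obtain the minimax rate, logarithm included, outside an explicit interval of steps. For partial observations, the error due to the missing velocity is reduced to a term free of the bandwidth, and the minimax rate of a continuous record is attained when the step is small enough.

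**Keywords:** bandwidth selection, hypoelliptic diffusion, minimax lower bound, oracle inequality, partial observations.

**AMS Subject Classification:** Primary 62M05; Secondary 62G07, 62C20, 60H10.

## 1. Introduction

We study a particle whose position $X_t$ and velocity $Y_t$ solve

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma\,dW_t+F(X_t,Y_t)\,dt,\qquad F(x,y)=-c(x,y)y-D'(x).\tag{1}$$

Here $c$ is the damping, $D$ the potential and $W$ a Brownian motion. The goal is to estimate the stationary density $p$ of $Z=(X,Y)$ from observations at times $i\delta$, over a horizon $T=n\delta$. Observations are called complete if both coordinates are recorded, and partial if only $X$ is.

Kernel estimators of $p$ were introduced by Cattiaux et al. [2014]. Comte et al. [2017] select their bandwidth $b=(b_1,b_2)$ by the method of Goldenshluger and Lepski [2011]. With $p_b$ the smoothed density, their Theorems 1 and 2 bound the MISE by

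$$C\min_b\Big\{\|p_b-p\|^2+\frac1{Tb_1b_2}+\frac{\delta}{b_1b_2^3}\Big\}+C'\,\frac{\log n}{T},\tag{2}$$

the third term being absent for complete observations. Their penalty contains the unknown mixing coefficients, and their adaptive rate is $T^{-\bar a/(\bar a+1)}$. On compact sets they also obtain the non-adaptive bound $n^{-\bar a/(\bar a+1)}+1/(n\delta^2)$. They give no lower bound for the model.

Faster rates have since been found for continuous records. At a point with non-zero velocity, Delattre et al. [2022] bound the variance essentially by $T^{-1}\min(b_1^{-1/2},b_2^{-1})$. They obtain a larger order at zero velocity, and pointwise lower bounds that match up to logarithms. Dexheimer and Strauch [2022] give sup-norm upper bounds on bounded sets in any dimension. In both papers, the density estimators are non-adaptive and use the whole path.

For elliptic diffusions, the effect of sampling on the pointwise risk is studied by Amorino and Gloter [2022a], with a lower bound in dimension one in Amorino and Gloter [2022b]. For general mixing sequences, Lerasle [2011] obtains oracle inequalities with leading constant tending to one, for projection estimators.

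The present paper improves (2) in three ways.

- **Sharper oracle inequalities.** We replace $1/(Tb_1b_2)$ by
$$V(b)=\frac1{nb_1b_2}+\frac1T\min\Big\{\frac1{\sqrt{b_1}},\ \frac{\log(e/b_1)}{b_2}\Big\}.\tag{3}$$
The procedure involves no unknown quantity, and for complete observations its leading constant is $1+o(1)$ (Theorem 2).
- **Optimality.** We prove a minimax lower bound jointly in $(n,\delta)$ (Theorem 1). For $a_1,a_2>1$, it matches our adaptive rate for all $\delta\le1$ when $a_2\le2a_1$, and in particular in the isotropic case.
- **Partial observations.** Without further assumption, $\delta/(b_1b_2^3)$ becomes $\delta/b_2^2$. If $F$ is regular enough, it becomes $\delta^{a_2}$ (Theorem 3 and Proposition 2).

Two questions are not settled here. When $a_2>2a_1$, our upper and lower bounds differ on the interval of steps (8). We also do not prove that the term due to partial observation is optimal when it dominates. Our remainder has more logarithmic factors than the one in (2), but it is negligible with respect to all the rates.

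Several tools are borrowed. We use a parametrix expansion as in Konakov et al. [2010], and we split covariances according to the lag as in Dalalyan and Reiß [2007] and Delattre et al. [2022]. From the latter we also take the idea of prescribing a density and solving the Fokker–Planck equation for the damping. Hold-out selection is classical; see Arlot and Lerasle [2016]. Maillet and Szymanski [2026] use Richardson extrapolation to correct a time-averaging bias for elliptic diffusions. Our main new tool is Lemma 4, which bounds the information carried by one hypoelliptic transition about an oscillating perturbation. Its proof uses correctors, in the spirit of the Poisson equation suggested in Remark 5 of Amorino and Gloter [2022b].

Section 2 lists the assumptions. Complete observations are treated in Section 3 and partial observations in Section 4. Proofs are gathered in Section 5.

## 2. Probabilistic preliminaries

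### 2.1. Assumptions on the model

We write $z=(x,y)$ and $\langle z\rangle=1+|z|$, and $\|\cdot\|$ is the norm of $\mathbb L^2(\mathbb R^2)$. Fix constants $\Lambda\ge1$ and $(\Lambda_k)_{k\ge1}$.

**(A1)** The functions $c$ and $D'$ are locally Lipschitz. Moreover $\Lambda^{-1}\le\sigma\le\Lambda$, $c\ge-\Lambda$, $D\ge0$ and $D(x)+|F(z)|\le\Lambda\langle z\rangle^\Lambda$.

**(A2)** The process $Z$ is stationary, $\mathbb E\langle Z_0\rangle^k\le\Lambda_k$ for all $k$, and its $\beta$-mixing coefficients satisfy $\beta(t)\le\Lambda e^{-t/\Lambda}$.

These conditions hold for some constants under the assumptions of Comte et al. [2017], after adding a constant to $D$; see Wu [2001] and Cattiaux et al. [2014]. They are in force throughout.

We always take $0<\delta\le1$ and $T\ge T_0$, and we set $\ell=\log T$. The constants $C$ and $T_0$ may depend on $\Lambda$, $(\Lambda_k)$, the kernel and, where relevant, the parameters $a,L,m,r$ introduced below. They never depend on $n$, $\delta$, $b$ or the particular model. None of the constants in (A1)–(A2) is used by the estimators.

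### 2.2. About β-mixing

The coefficient $\beta(t)$ is the total variation distance between the joint law of a past and a future separated by time $t$ and the product of their laws. For a stationary Markov process with semigroup $P_t$,
$$\beta(t)=\int\|P_t(z,\cdot)-p\|_{TV}\,p(z)\,dz.$$
Let $U_0,\dots,U_N$ be functions of the path on successive time intervals, separated by at least $t$. By induction on $N$,

$$\big\|\mathrm{Law}(U_0,\dots,U_N)-\textstyle\bigotimes_j\mathrm{Law}(U_j)\big\|_{TV}\le N\beta(t).\tag{4}$$

## 3. Estimation of $p$ from complete observations

### 3.1. The estimator

Let $K(x,y)=K_1(x)K_2(y)$, where each $K_j$ is $C^1$, has compact support and integrates to one. For $b\in(0,1]^2$, set $K_b(z)=(b_1b_2)^{-1}K(x/b_1,y/b_2)$, $p_b=K_b*p$ and
$$\tilde p_b(z)=\frac1n\sum_{i=1}^nK_b(z-Z_{i\delta}).$$

### 3.2. Integrated quadratic risk

**Proposition 1.** *For all $b\in(0,1]^2$, with $V$ given by (3),*
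$$\mathbb E\|\tilde p_b-p\|^2\le\|p_b-p\|^2+CV(b)+\frac CT\log\frac e{b_1b_2}.$$

This bound holds on the whole plane. Since $V(b)\le(\delta+\sqrt{b_1}\,b_2)/(Tb_1b_2)$, the term $V(b)$ is of smaller order than the variance term in (2) as soon as the step and the bandwidth tend to zero.

### 3.3. Rates of convergence

**Definition 1.** Let $a=(a_1,a_2)\in(0,\infty)^2$ and $k_j=\lceil a_j\rceil-1$. We say that $p\in\mathcal N(a,L)$ if, for $j=1,2$, $\partial_j^{k_j}p\in\mathbb L^2$ and
$$\|\partial_j^{k_j}p(\cdot+te_j)-\partial_j^{k_j}p\|\le L|t|^{a_j-k_j}\quad\text{for all }t\in\mathbb R.$$
We denote by $\Sigma(a,L)$ the set of models satisfying (A1), (A2) and $p\in\mathcal N(a,L)$.

Whenever rates are discussed, we assume $\int u^kK_j(u)\,du=0$ for the integers $1\le k<a_j$. The usual bias bound (Tsybakov [2009], Proposition 1.5, applied in each variable) then reads

$$\|p_b-p\|^2\le C(b_1^{2a_1}+b_2^{2a_2}).\tag{5}$$

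Let $2/\bar a=1/a_1+1/a_2$ and $a_*=\max(2a_1,a_2)$, and define

$$\rho_T=\begin{cases}T^{-4a_1/(4a_1+1)}&\text{if }a_2\le2a_1,\\ (\log T/T)^{2a_2/(2a_2+1)}&\text{if }a_2>2a_1,\end{cases}\qquad\psi_{n,\delta}=n^{-\bar a/(\bar a+1)}+\rho_T.\tag{6}$$

Take $b_j\asymp\psi_{n,\delta}^{1/(2a_j)}$. The first term of $V(b)$ is $O(\psi_{n,\delta})$ because $\psi_{n,\delta}\ge n^{-\bar a/(\bar a+1)}$. The second is $O(\psi_{n,\delta})$ because $\psi_{n,\delta}\ge\rho_T$. Hence, for this bandwidth,

$$V(b)\le C\psi_{n,\delta},\qquad\sup_{\Sigma(a,L)}\mathbb E\|\tilde p_b-p\|^2\le C\psi_{n,\delta}.\tag{7}$$

We now give the lower bound.

**Theorem 1.** *Let $a_1,a_2>1$, and let $\Lambda$, $(\Lambda_k)$ and $L$ be large enough. Every estimator $\check p$ based on $(Z_{i\delta})_{0\le i\le n}$ satisfies*
$$\sup_{\Sigma(a,L)}\mathbb E\|\check p-p\|^2\ge\frac1C\Big(\rho_T+\min\Big\{n^{-\frac{\bar a}{\bar a+1}},\ (\delta/n)^{\frac2{2+1/a_1+3/a_2}}\Big\}\Big).$$
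*With $b_j^*=n^{-\bar a/(2a_j(\bar a+1))}$, the right-hand side is of order $\psi_{n,\delta}$ unless*

$$b_1^*<\delta<(b_2^*)^2.\tag{8}$$

*This interval is empty if $a_2\le2a_1$. The lower bound $\rho_T/C$ also holds for estimators based on the whole path $(Z_t)_{t\le2T}$.*

The proof only uses models with $\sigma^2=2$, $D(x)=x^2/2$ and a smooth damping $c$ with values in $[1/2,3/2]$. The bound therefore holds within the assumptions of Comte et al. [2017], even if $\sigma$ and $D$ are known. The logarithm in (6) is unavoidable: when $a_2>2a_1$, a number of order $\log T$ of dyadic ranges of small velocities contribute equally to the risk.

### 3.4. Adaptive procedure

Let $\mathcal B$ be a non-empty finite subset of $\{b\in[e^{-\ell^2},1]^2:V(b)\le1\}$. The *dyadic collection* consists of all points $(2^{-j},2^{-k})$ of this set, and has cardinality $O(\ell^4)$.

Put $n_0=\lfloor n/\ell\rfloor$ and $n_1=n-2n_0$. We compute the estimator on the first $n_1$ observations and truncate it to $[0,\ell]$:

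$$\tilde p_b^{\circ}(z)=\Big(\frac1{n_1}\sum_{i=1}^{n_1}K_b(z-Z_{i\delta})\Big)_+\wedge\ell.\tag{9}$$

The last $n_0$ observations select the bandwidth:

$$\tilde b\in\arg\min_{b\in\mathcal B}\Big\{\|\tilde p_b^\circ\|^2-\frac2{n_0}\sum_{i=n-n_0+1}^n\tilde p_b^\circ(Z_{i\delta})\Big\},\qquad\tilde p=\tilde p^\circ_{\tilde b}.\tag{10}$$

**Theorem 2.** *Under (A1) and (A2),*
$$\mathbb E\|\tilde p-p\|^2\le\Big(1+\frac C{\log T}\Big)\min_{b\in\mathcal B}\mathbb E\|\tilde p_b-p\|^2+C\,\frac{(\log T)^3\log(2|\mathcal B|)}T.$$
*In this inequality, $\mathbb E\|\tilde p_b-p\|^2$ may be replaced by $\|p_b-p\|^2+CV(b)$.*

The benchmark is the actual risk of the best kernel estimator of the collection, computed on the full sample. For $T\ge T_0$, the dyadic collection contains a bandwidth satisfying (7), and the remainder is $o(\rho_T)$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *With the dyadic collection, $\sup_{\Sigma(a,L)}\mathbb E\|\tilde p-p\|^2\le C\psi_{n,\delta}$ for all $L$ and all $a$ allowed by the order of $K$. Under the conditions of Theorem 1, $\tilde p$ attains the minimax rate for every $\delta\le1$ outside (8), hence for every $\delta\le1$ if $a_2\le2a_1$.*

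## 4. Estimation of $p$ from partial observations

Fix an integer $r\ge1$, and suppose that $X_{i\delta}$ is observed for $1\le i\le n+r$. For $\tau>0$, let $\bar Y_t^\tau=(X_{t+\tau}-X_t)/\tau$ and $\bar Z_t^\tau=(X_t,\bar Y_t^\tau)$, and let $\bar p_\tau$ be the density of $\bar Z_0^\tau$. We replace evaluation at $Z_{i\delta}$ by the signed measure

$$\nu_i(h)=\sum_{k=1}^r\omega_k\,h(\bar Z_{i\delta}^{k\delta}),\qquad\omega_k=(-1)^{k-1}\binom rk.\tag{11}$$

Its mean has density $\pi=\sum_k\omega_k\bar p_{k\delta}$. We set $\hat p_b=n^{-1}\sum_{i=1}^nK_b*\nu_i$. For $r=1$, this is the estimator of Comte et al. [2017].

### 4.1. Integrated quadratic risk

The distance from $\pi$ to $p$ depends on the regularity of $F$, which we measure by a real number $m\ge0$.

**(R$_m$)** The derivatives $\partial_x^i\partial_y^jF(z)$ with $2i+j<m$ exist and are bounded by $\Lambda\langle z\rangle^\Lambda$. For all $z,w\in\mathbb R^2$,
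$$\Big|F(z+w)-\sum_{2i+j<m}\partial_x^i\partial_y^jF(z)\frac{w_1^iw_2^j}{i!\,j!}\Big|\le\Lambda(\langle z\rangle\langle w\rangle)^\Lambda\big(|w_1|^{1/2}+|w_2|\big)^m.$$

Condition (R$_0$) follows from (A1). Condition (R$_m$) holds for some $\Lambda$ if the derivatives of $F$ up to order $\lceil m\rceil$ have polynomial growth. We write $\Sigma_m(a,L)$ for the models of $\Sigma(a,L)$ satisfying (R$_m$).

**Proposition 2.** *For all $b\in(0,1]^2$,*

$$\mathbb E\|\hat p_b-p\|^2\le2\|p_b-p\|^2+C\|\pi-p\|^2+CV(b)+\frac CT\log\frac e{b_1b_2},\tag{12}$$

$$\|\pi-p\|^2\le C\big(\|p_b-p\|^2+\delta/b_2^2\big).\tag{13}$$

*On $\Sigma_m(a,L)$, we also have*

$$\|\pi-p\|^2\le C\delta^\mu,\qquad\mu=\min(a_2,\ m+1,\ 2r).\tag{14}$$

### 4.2. Adaptive procedure

Define $\hat p$ by (9) and (10), each evaluation $h(Z_{i\delta})$ being replaced by $\nu_i(h)$.

**Theorem 3.** *Under (A1) and (A2), for every $\eta\in[1/\log T,1]$,*
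$$\mathbb E\|\hat p-p\|^2\le(1+C\eta)\min_{b\in\mathcal B}\mathbb E\|\hat p_b-p\|^2+\frac C\eta\|\pi-p\|^2+C\,\frac{(\log T)^3\log(2|\mathcal B|)}T.$$

Neither the estimator nor $C$ depends on $\eta$. With $\eta=1$, (12) and (13) bound the first two terms by
$$C\min_{b\in\mathcal B}\big\{\|p_b-p\|^2+V(b)+\delta/b_2^2\big\}.$$
Both the variance term and the partial observation term of (2) are thus improved, with no assumption on the derivatives of $F$.

**Corollary 2.** *With the dyadic collection,*
$$\sup_{\Sigma_m(a,L)}\mathbb E\|\hat p-p\|^2\le C(\psi_{n,\delta}+\delta^\mu).$$
*Assume moreover the conditions of Theorem 1, $m+1<a_*$ and $\delta^{\min(\mu,2a_1)}\le\rho_T$. Then the minimax rate on $\Sigma_m(a,L)$ is $\rho_T$, from positions alone as well as from the whole path, and $\hat p$ attains it.*

**Remark 1.** Take $r=m=1$, $a_1>1$ and $a_2\ge2$. The condition $n\delta^3\le1$ is then sufficient for the minimax rate $\rho_T$. In comparison, (2) gives the slower rate $T^{-\bar a/(\bar a+1)}$ only for steps much smaller than $n^{-1/2}$.

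For $a_1=a_2=2$, the best order of (2) over all steps is $n^{-2/7}$. Corollary 2 gives $n^{-8/17}$ with $m=0$ and $\delta=n^{-8/17}$. It gives $n^{-8/13}$ with $m=1$ and $\delta=n^{-4/13}$.

## 5. Proofs

The upper bounds are proved for both observation schemes at once. In the complete case we put $r=0$, $\bar Z_t^0=Z_t$, $\nu_i(h)=h(Z_{i\delta})$ and $\pi=\bar p_0=p$. Sums over $k$ as in (11) then reduce to the term $k=0$, with $\omega_0=1$.

### 5.1. Bounds on the transition density

Set $t_1=2r+2$. Let $Z_0=z$, $0<t\le t_1$ and $\varepsilon=\sqrt t$. Define $(\zeta_u)_{0\le u\le1}$ by
$$Z_{tu}=\Theta_\varepsilon(z,u,\zeta_u),\qquad\Theta_\varepsilon(z,u,w)=(x+\varepsilon^2uy+\varepsilon^3w_1,\ y+\varepsilon w_2).$$
We call $\zeta_1$ the *normalized increment* on $[0,t]$. The process $\zeta$ starts from $0$ and solves (1) with $F$ replaced by $\varepsilon F_u$, where $F_u(w)=F(\Theta_\varepsilon(z,u,w))$. Note that $|F_u(w)|\le C(\langle z\rangle\langle w\rangle)^\Lambda$.

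The transition density of (1) with $F=0$ is
$$\gamma_u(w,w')=\frac{C_\sigma}{u^2}\exp\Big(-\frac{(w_2'-w_2)^2}{2\sigma^2u}-\frac{6\,(w_1'-w_1-u(w_2+w_2')/2)^2}{\sigma^2u^3}\Big),$$
where $C_\sigma$ is the normalizing constant. Let $\dot\gamma_u=\partial_{w_2}\gamma_u$, and let $\bar\gamma$ be the kernel $\gamma$ with $2\sigma$ in place of $\sigma$. Polynomial factors are absorbed by the exponential, so for $u\le1$ and each $k$,

$$\langle w'\rangle^k\big(\gamma_u+\sqrt u\,|\dot\gamma_u|\big)(w,w')\le C\langle w\rangle^k\bar\gamma_u(w,w'),\qquad u^2\bar\gamma_u(w,w')\le C\langle w\rangle^k\langle w'\rangle^{-k}.\tag{15}$$

For $j\ge0$, $0<u_1<\dots<u_j<u_{j+1}=1$ and $\mathbf w=(w^1,\dots,w^{j+1})$, put
$$Q_j(\mathbf u,\mathbf w)=\gamma_{u_1}(0,w^1)\prod_{i=1}^j\dot\gamma_{u_{i+1}-u_i}(w^i,w^{i+1}).$$
By (15), the measure $|Q_j|\,d\mathbf u\,d\mathbf w$ has finite moments of all orders.

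**Lemma 1.** *The normalized increment has a density $q_\varepsilon(z,\cdot)$. For each $N\ge6$,*
$$q_\varepsilon=\sum_{j<N}\varepsilon^jq_{\varepsilon,j}+\varepsilon^Nq_\varepsilon^{\rm rem},\qquad q_{\varepsilon,j}(z,w^{j+1})=\int\prod_{i=1}^jF_{u_i}(w^i)\,Q_j\,d\mathbf u\,dw^1\cdots dw^j.$$
*For each $k$, there are $C$ and $M$ such that $q_\varepsilon$, $|q_{\varepsilon,j}|$ and $|q_\varepsilon^{\rm rem}|$ are at most $C\langle z\rangle^M\langle w\rangle^{-k}$ at $(z,w)$. Moreover, for each $k$, $p(z)+\bar p_\tau(z)\le C\langle z\rangle^{-k}$ uniformly in $\tau\le t_1$.*

*Proof.* Let $H=1+y^2/2+D(x)$. The generator applied to $H$ gives $\sigma^2/2-cy^2\le CH$, so applied to $H^k$ it gives at most $CH^k$. By localization and Gronwall's lemma, $\mathbb E_zH(Z_s)^k\le CH(z)^k$ for $s\le t_1$. This bounds the moments of $Y_s$, and then those of $X_s$ and $F(Z_s)$, by powers of $\langle z\rangle$. Hence, for each $k$ and some $M$,

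$$\sup_{u\le1}\mathbb E\langle\zeta_u\rangle^k\le C\langle z\rangle^M.\tag{16}$$

For $h\in C_c^\infty$, apply Itô's formula to $u\mapsto\int\gamma_{s-u}(\zeta_u,w')h(w')\,dw'$. It shows that $\zeta_s$ has the density

$$\gamma_s(0,\cdot)+\varepsilon\int_0^s\mathbb E\big[F_u(\zeta_u)\dot\gamma_{s-u}(\zeta_u,\cdot)\big]du.\tag{17}$$

Define $H_1(u,w;w')=F_u(w)\dot\gamma_{1-u}(w,w')$ and
$$H_{j+1}(u,w;w')=F_u(w)\int_u^1\!\!\int\dot\gamma_{s-u}(w,v)H_j(s,v;w')\,dv\,ds.$$
By induction, (15) and the Chapman–Kolmogorov equation for $\bar\gamma$ give
$$|H_j(u,w;w')|\le C(\langle z\rangle\langle w\rangle)^{j\Lambda}(1-u)^{j/2-1}\bar\gamma_{1-u}(w,w').$$
Iterating (17) yields the expansion, with
$$q_{\varepsilon,j}=\int_0^1\!\!\int\gamma_u(0,w)H_j(u,w;\cdot)\,dw\,du\quad(j\ge1),\qquad q_\varepsilon^{\rm rem}=\int_0^1\mathbb EH_N(u,\zeta_u;\cdot)\,du.$$
Thus $|q_{\varepsilon,j}|\le C\langle z\rangle^{j\Lambda}\bar\gamma_1(0,\cdot)$. Since $N/2-1\ge2$, the bound on the remainder follows from the second part of (15) and from (16).

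By stationarity, $Z_0$ has the density $p(z')=\mathbb E\,q_1\big(Z_0,z'-(X_0+Y_0,Y_0)\big)$. This is at most $C\langle z'\rangle^{-k}$ by (A2). Finally, with $\varepsilon=\sqrt\tau$,

$$\bar p_\tau(z)=\int p(z_\varepsilon)\,q_\varepsilon(z_\varepsilon,w)\,dw,\qquad z_\varepsilon=(x,y-\varepsilon w_1).\tag{18}$$

The bound on $\bar p_\tau$ follows, because $\langle z\rangle\le C\langle z_\varepsilon\rangle\langle w\rangle$. ∎

**Lemma 2.** *Let $\tau,\tau'\in[0,r]$, $t>0$ and $t\ge2\tau$. For all $s_1,s_2>0$,*
$$\mathbb P\big(|X_t-X_0|\le s_1,\ |\bar Y_t^{\tau'}-\bar Y_0^\tau|\le s_2\big)\le C\Big(1\wedge\frac{s_1}{t\wedge1}\Big)\Big(1\wedge\frac{s_2}{\sqrt{t\wedge1}}\Big).$$

*Proof.* Suppose first that $t\le t_1$. Let $w^1,w^2,w^3$ be the normalized increments on $[0,\tau]$, $[\tau,t]$ and $[t,t+\tau']$, intervals of length zero being omitted. Apply the Markov property and Lemma 1, choosing the exponents $k$ successively from the last factor to the first. The joint density of $(Z_0,w^1,w^2,w^3)$ is then at most $C\langle z\rangle^{-4}\prod_i\langle w^i\rangle^{-4}$. This is bounded by a product of bounded integrable functions of the scalar coordinates.

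Now $X_t-X_0$ is $tY_0$ plus a function of $(w^1,w^2)$, and
$$\bar Y_t^{\tau'}-\bar Y_0^\tau=\sqrt{t-\tau}\,w_2^2+\sqrt\tau\,(w_2^1-w_1^1)+\sqrt{\tau'}\,w_1^3.$$
Integrating first in $Y_0$ gives the factor $1\wedge(s_1/t)$. Integrating next in the second coordinate of $w^2$ gives the factor $1\wedge(s_2/\sqrt t)$, as $t-\tau\ge t/2$.

If $t>t_1$, condition on the path up to time $t-1\ge\tau$. The normalized increments $w,w'$ on $[t-1,t]$ and $[t,t+\tau']$ have conditional density at most $C\langle Z_{t-1}\rangle^M\langle w\rangle^{-4}\langle w'\rangle^{-4}$. Given $w'$, the event confines $w$ to a rectangle with sides $2s_1$ and $2s_2$. We conclude by (A2). ∎

### 5.2. Proof of Proposition 1 and of (12)

Let $G(z)=\int K(v)K(v-z)\,dv$, which is bounded and compactly supported, and rescale it as $K$. The integrated covariance of $K_b*\nu_0$ and $K_b*\nu_i$ is
$$\Gamma_i=\sum_{k,k'}\omega_k\omega_{k'}\,\mathbb E\,G_b\big(\bar Z_{i\delta}^{k'\delta}-\bar Z_0^{k\delta}\big)-\|K_b*\pi\|^2.$$
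For all $i\ge0$, we have $|\Gamma_i|\le Ce^{-i\delta/\Lambda}/(b_1b_2)$. This is trivial for $i\le r$, and follows from (4) otherwise. By Lemma 1, $\|K_b*\pi\|\le C$. Lemma 2 therefore gives, for $i>2r$,
$$|\Gamma_i|\le\frac C{(b_1\vee t)(b_2\vee\sqrt t)},\qquad t=(i\delta)\wedge1.$$
Both bounds are non-increasing in $i$, so sums can be compared with integrals. We have
$$\int_0^1\frac{dt}{(b_1\vee t)(b_2\vee\sqrt t)}\le\min\Big\{\frac4{\sqrt{b_1}},\frac{\log(e/b_1)}{b_2}\Big\},\qquad\int_0^\infty\Big(1\wedge\frac{e^{-t/\Lambda}}{b_1b_2}\Big)dt=\Lambda\log\frac e{b_1b_2}.$$
Treating separately the indices $i\le2r$, the other indices with $i\delta\le1$, and the rest, we obtain

$$\frac1n\sum_{i\ge0}(i\delta)^j|\Gamma_i|\le CV(b)+\frac CT\Big(\log\frac e{b_1b_2}\Big)^{j+1},\qquad j=0,1.\tag{19}$$

The integrated variance of $N^{-1}\sum_{i\le N}K_b*\nu_i$ is

$$\mathcal V_N=\frac1N\sum_{i\in\mathbb Z}\Big(1-\frac{|i|}N\Big)_+\Gamma_{|i|}.\tag{20}$$

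Thus (19) with $j=0$ bounds $\mathcal V_n$. The squared bias is $\|K_b*\pi-p\|^2$. It equals $\|p_b-p\|^2$ in the complete case, and is at most $2\|p_b-p\|^2+2\|K\|_1^2\|\pi-p\|^2$ in general. ∎

### 5.3. Proof of Theorem 1

**• Preliminary results.**

The reference model has $\sigma^2=2$, $c=1$ and $D(x)=x^2/2$. Its stationary density $p_0$ is standard Gaussian. Put $\mathcal A=y\partial_x-x\partial_y$ and $\partial_y^*=y-\partial_y$. The generator and its adjoint in $\mathbb L^2(p_0)$ are
$$\mathcal L=\mathcal A-\partial_y^*\partial_y,\qquad\mathcal L^*=-\mathcal A-\partial_y^*\partial_y.$$
Let $\Psi\in C_c^\infty((0,1)\times(0,2))$ satisfy $\int\Psi(x,y)\,dx=0$ for all $y$. Define
$$f=\frac{\partial_y\Psi}{yp_0},\qquad\phi=-\frac\Psi{yp_0},\qquad\alpha=-\frac{\mathcal A\Psi}{yp_0}=xf-\frac{\partial_x\Psi}{p_0},\qquad g=\partial_yf+\alpha.$$
Since $\mathcal Ap_0=0$, we have $\partial_y^*\alpha=-p_0^{-1}\partial_y(\alpha p_0)=\mathcal Af$. Consequently,

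$$\mathcal L^*f=-\partial_y^*g,\qquad\alpha=\mathcal A\phi-(x/y)\phi.\tag{21}$$

Call $\Psi$ *admissible* if $\|f\|_\infty+\|g/y\|_\infty\le\kappa_0$, where $\kappa_0\le1/4$ is a small absolute constant. The *model $\Psi$* is obtained by adding $\tilde g=g/(1+f)$ to the reference drift. Its damping is $c=1-\tilde g/y\in[1/2,3/2]$.

**Lemma 3.** *If $\Psi$ is admissible, the model $\Psi$ has stationary density $p_\Psi=(1+f)p_0$. It satisfies (A1) and (A2) with constants independent of $\Psi$.*

*Proof.* The function $p_\Psi$ is a probability density, and $p_0/2\le p_\Psi\le2p_0$. By (21), for $h\in C_c^\infty$,
$$\int(\mathcal Lh+\tilde g\,\partial_yh)\,p_\Psi=\int h\,(\mathcal L^*f+\partial_y^*g)\,p_0=0.$$
The coefficients are globally Lipschitz, so the martingale problem is well posed. The last identity then implies invariance, by Echeverría's theorem (Ethier and Kurtz [1986], Theorem 4.9.17). Only the mixing bound remains to be checked.

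Let $P$ and $Q$ be the time-one transition operators of the reference model and of the model $\Psi$. By Girsanov's theorem and the Cauchy–Schwarz inequality,
$$|Qh-Ph|\le C\kappa_0\,(Ph^2)^{1/2}.$$
In the reference model, $(Z_0,Z_1)$ is a non-degenerate Gaussian vector. By Mehler's formula, $P$ has a kernel $k_1\in\mathbb L^2(p_0\otimes p_0)$, and has norm less than one on the centered functions of $\mathbb L^2(p_0)$. For small $\kappa_0$, the operator $Q$ therefore contracts standard deviations under $p_0$ by an absolute factor $\varrho<1$.

Let $|h|\le1$ and $h_j=Q^jh-\int hp_\Psi$. Then $|h_j|\le2$. Since $h_j$ is centered under $p_\Psi\asymp p_0$, we also have $\|h_j\|_{\mathbb L^2(p_0)}\le C\varrho^j$. Hence
$$|h_{j+1}(z)|^2\le C\,Ph_j^2(z)\le C\|k_1(z,\cdot)\|_{\mathbb L^2(p_0)}\,\varrho^j.$$
Taking square roots, then the supremum over $h$, and integrating against $p_\Psi$ gives $\beta(j+1)\le C\varrho^{j/2}$. ∎

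The next bound involves neither $\partial_yf$ nor derivatives in $x$, although these make up the perturbation of the drift. This is how it improves on Girsanov's formula for the whole path.

**Lemma 4.** *Let $\Psi$ be admissible and supported in $(0,1)\times(1,2)$. Suppose that*
$$\|f\|_\infty+\|\partial_y\phi\|_\infty\le A,\qquad\|\phi\|_\infty\le Ah,$$
*where $A,h\in(0,1]$ and $h^2\log(1/A)\le1$. Then the Kullback–Leibler divergence of the law of $(Z_{i\delta})_{0\le i\le n}$ in the model $\Psi$ from its law in the reference model is at most $CnA^2(1+h^2/\delta)$, with $C$ absolute.*

*Proof.* Expectations are taken in the stationary reference model, $\|\cdot\|_{(2)}$ is the corresponding $\mathbb L^2$ norm, and $0<t\le1$. Let $k_t(z,z')$ be the reference transition density with respect to $p_0(z')dz'$. For fixed $z,z'$, set
$$u_s=k_s(z,\cdot),\qquad v_s=k_{t-s}(\cdot,z'),\qquad I[U]=\frac1{k_t(z,z')}\int U\,p_0.$$
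Then $\partial_su=\mathcal L^*u$ and $\partial_sv=-\mathcal Lv$. Moreover, $I[Uu_sv_s]$ is the conditional expectation of $U(Z_s)$ given $(Z_0,Z_t)=(z,z')$. We regard these quantities as random variables by taking $(z,z')=(Z_0,Z_t)$. Thus $\|I[Uu_sv_s]\|_{(2)}\le\|U(Z_s)\|_{(2)}$, even if $U$ depends on $(z,z')$.

The reference transition over a time $s\le1$ is Gaussian, with covariance comparable to $\mathrm{diag}(s^3,s)$. Its mean is linear in the starting point, with $x$-derivative $O(1)$ and $y$-derivative $(O(s),O(1))$. Differentiating the Gaussian density shows that, evaluated at $Z_s$,

$$\frac{\partial_yu_s}{u_s},\quad\frac{\partial_y^2u_s}{u_s},\quad\frac{\partial_xu_s}{u_s}\qquad\text{have }\mathbb L^4\text{ norms }O(s^{-1/2}),\ O(s^{-1}),\ O(s^{-3/2}).\tag{22}$$

The same holds for $v_s$, with $t-s$ in place of $s$.

*Step 1: the linear term.* Let $S_t=\int_0^tI[g\,u_s\,\partial_yv_s]\,ds$. We claim that

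$$\|S_t\|_{(2)}\le CA(1+h/\sqrt t).\tag{23}$$

Consider first $s\le t/2$, and write $w=\partial_yv$. By (21), $g=\partial_yf+\mathcal A\phi-(x/y)\phi$. Integration by parts gives
$$I[uw\,\partial_yf]=I[f(yuw-w\partial_yu-u\partial_yw)].$$
Next, $\partial_sw=-\mathcal Lw-\partial_xv+w$, so that
$$\frac d{ds}I[\phi uw]=I\big[u\,(w\mathcal L\phi+2\partial_y\phi\,\partial_yw-\phi\,\partial_xv+\phi w)\big].$$
Since $I[uw\mathcal L\phi]=I[uw\mathcal A\phi]-I[\partial_y\phi\,\partial_y(uw)]$, we get
$$I[uw\mathcal A\phi]=\frac d{ds}I[\phi uw]+I[\partial_y\phi\,(w\partial_yu-u\partial_yw)]+I[\phi u(\partial_xv-w)].$$
By (22), $\|I[\phi uw]\|_{(2)}\le CAh/\sqrt t$ uniformly in $s\le t/2$. All the other terms of $I[guw]$, including $I[(x/y)\phi uw]$, have norm at most
$$C\big(A(st)^{-1/2}+At^{-1}+Ah\,t^{-3/2}\big).$$
The integral over $(0,t/2)$ therefore satisfies (23).

For $s\ge t/2$, we move the derivative from $v$ to $u$. By (21),
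$$\frac d{ds}I[fuv]=-I[v(u\mathcal L^*f+2\partial_yf\,\partial_yu)]=I[g\,\partial_y(uv)]-2I[v\,\partial_yf\,\partial_yu].$$
Equivalently,
$$I[g\,u\,\partial_yv]=\frac d{ds}I[fuv]+I[(\partial_yf-\alpha)\,v\,\partial_yu].$$
The first term has integral at most $2A$ in absolute value, because $|I[fuv]|\le A$. The second is the term already treated, after exchanging $(u,v,s,\mathcal A,\mathcal L)$ with $(v,u,t-s,-\mathcal A,\mathcal L^*)$. In this exchange, only the signs of the terms containing $\partial_xu$ and $x/y$ change. This proves (23).

*Step 2: the full likelihood ratio.* Let $\mathcal E_t$ be the stochastic exponential of $2^{-1/2}\int_0^t\tilde g(Z_s)\,dW_s$. The ratio of the two transition densities is $R_t=\mathbb E[\mathcal E_t\mid Z_0,Z_t]$. Put $e(t)=\mathbb E(R_t-1)^2$. Since $|\tilde g|\le1$, we have $e(t)\le Ct$.

Let $U\in C_c^\infty(\mathbb R^4)$ satisfy $\mathbb EU(Z_0,Z_t)^2\le1$, and write $U_s(Z_0,Z_s)=\mathbb E[U(Z_0,Z_t)\mid Z_0,Z_s]$. By Itô's formula,
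$$U(Z_0,Z_t)=U_0(Z_0,Z_0)+\sqrt2\int_0^t\xi_s\,dW_s,\qquad\xi_s=\partial_yU_s(Z_0,Z_s),$$
where the derivative acts on the second argument. In particular $\int_0^t\mathbb E\xi_s^2\,ds\le1/2$. As $\xi_s$ is a function of $(Z_0,Z_s)$, Itô's isometry yields
$$\mathbb E[(R_t-1)U]=\int_0^t\mathbb E[\mathcal E_s\,\tilde g(Z_s)\,\xi_s]\,ds=\int_0^t\mathbb E[R_s\,\tilde g(Z_s)\,\xi_s]\,ds.$$
Write $R_s\tilde g=g-f\tilde g+(R_s-1)\tilde g$. By Fubini's theorem, the contribution of $g$ is $\mathbb E[S_tU]$. Apply the Cauchy–Schwarz inequality, take the supremum over $U$ and use (23). This gives
$$e(t)\le CA^2(1+h^2/t)+C\int_0^te(s)\,ds.$$
For $t\le A^2$, we already know that $e(t)\le CA^2$. On $[A^2,1]$, Gronwall's lemma gives
$$e(t)\le CA^2\big(1+h^2/t+h^2\log(1/A)\big)\le CA^2(1+h^2/t).$$
Finally, use the chain rule and bound each divergence by the corresponding $\chi^2$ divergence. Since $p_\Psi\le2p_0$, the total is at most $A^2+2n\,e(\delta)$. ∎

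**• Construction of the hypotheses.**

Fix a non-zero $\chi\in C_c^\infty((0,1))$ with $\int\chi=0$. Let $A,h_1,h_2$ be small, and let $J\ge1$ be an integer with $\lambda_*:=2^{1-J}\ge h_2$. For each $\lambda\in\{1,1/2,\dots,\lambda_*\}$, place in $(0,1)\times(\lambda,2\lambda)$ a maximal grid of disjoint rectangles with sides $\lambda h_1$ and $h_2$. The total number of rectangles is $N\asymp J/(h_1h_2)$.

For a rectangle $R$ of layer $\lambda$ with lower left corner $(x_R,y_R)$, and a small constant $\kappa$, set
$$\Psi_R(x,y)=\kappa A\sqrt{\lambda/J}\;h_2\;\chi\Big(\frac{x-x_R}{\lambda h_1}\Big)\chi\Big(\frac{y-y_R}{h_2}\Big).$$
For $\theta\in\{0,1\}^N$, take $\Psi=\sum_R\theta_R\Psi_R$ and write $p_\theta=p_\Psi$. Let $B=1/h_2+h_2/h_1$. On layer $\lambda$, for fixed $i$ and $j$,

$$|\partial_x^i\partial_y^jf|+B^{-1}|\partial_x^i\partial_y^jg|\le C\kappa A(J\lambda)^{-1/2}(\lambda h_1)^{-i}h_2^{-j}.\tag{24}$$

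This layer has area $\lambda$. It follows that
$$\|g\|\le C\kappa AB,\qquad\|\partial_x^i(p_\theta-p_0)\|\le C\kappa A(\lambda_*h_1)^{-i},\qquad\|\partial_y^j(p_\theta-p_0)\|\le C\kappa Ah_2^{-j}.$$
Suppose that

$$A\le(\lambda_*h_1)^{a_1},\qquad A\le h_2^{a_2},\qquad AB\lambda_*^{-3/2}\le2.\tag{25}$$

For small $\kappa$, the third condition makes $\Psi$ admissible. The first two give $p_\theta-p_0\in\mathcal N(a,1)$, through the inequality $\|U(\cdot+te_j)-U\|\le\min(2\|U\|,|t|\,\|\partial_jU\|)$. By Lemma 3, all these models belong to $\Sigma(a,L)$.

Since the supports are disjoint, $\|p_\theta-p_{\theta'}\|^2\ge C^{-1}\kappa^2A^2\,d_H(\theta,\theta')/N$, where $d_H$ is the Hamming distance.

We use the following consequence of Lemma 2.9 and Theorem 2.5 in Tsybakov [2009]. Suppose that $N\ge8$, that $\|p_\theta-p_{\theta'}\|^2\ge\Delta\,d_H(\theta,\theta')/N$, and that the laws of the data satisfy $\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le N/200$ for all $\theta$. Then every estimator has maximal MISE at least a universal constant times $\Delta$.

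To obtain the lower bound $A^2/C$, it is therefore enough to check (25) and $\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le C\kappa^2N$, and then to fix $\kappa$ small.

**• The term $\rho_T$.**

Take $h_1=h^2$, $h_2=h$ and $A=h^{a_*}$, so that $B=2/h$.

- If $a_2\le2a_1$, let $h=T^{-1/(2a_*+1)}$ and $J=1$.
- If $a_2>2a_1$, let $h=(\ell/T)^{1/(2a_*+1)}$ and $J=\lceil\iota\log_2(1/h)\rceil$. Here $\iota\in(0,1)$ is fixed, with $(2+\iota)a_1\le a_2$ and $3\iota/2\le a_*-1$. Then $\lambda_*\ge h^\iota$ and $J\asymp\ell$.

In both cases (25) holds, $A^2=\rho_T$ and $TA^2h\asymp J$. For the whole path on $[0,2T]$, Girsanov's theorem gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le\int f^2p_0+\frac T2\int\tilde g^2p_\theta\le C\kappa^2TA^2h^{-2}\le C\kappa^2Jh^{-3}\le C\kappa^2N.$$
This proves the bound $\rho_T/C$ for the whole path, and hence for any data extracted from it.

**• The term due to sampling.**

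Take $J=1$ and $h_j=A^{1/a_j}$, where $A^2$ is the minimum appearing in Theorem 1. Condition (25) holds since $a_1,a_2>1$. By the choice of $A$,
$$nA^2h_1h_2\le1,\qquad nA^2h_1h_2^3\le\delta.$$
Moreover $\|f\|_\infty+\|\partial_y\phi\|_\infty\le C\kappa A$ and $\|\phi\|_\infty\le C\kappa Ah_2$. For $T\ge T_0$, Lemma 4 applies with $C\kappa A$ and $h_2$, and gives
$$\mathrm{KL}(\mathbb P_\theta,\mathbb P_0)\le C\kappa^2nA^2(1+h_2^2/\delta)\le C\kappa^2/(h_1h_2)\le C\kappa^2N.$$
The two lower bounds together prove the displayed inequality of the theorem.

**• Comparison with $\psi_{n,\delta}$.**

Let $A_*^2=n^{-\bar a/(\bar a+1)}$, so that $b_j^*=A_*^{1/a_j}$ and $nA_*^2b_1^*b_2^*=1$. If $\delta\ge(b_2^*)^2$, then $A_*^{2+1/a_1+3/a_2}\le\delta/n$, and the minimum in the theorem is $A_*^2$.

If $\delta\le\min\{b_1^*,(b_2^*)^2\}$, then
$$A_*^2=\frac\delta{Tb_1^*b_2^*}\le\frac1T\min\Big\{\frac1{\sqrt{b_1^*}},\frac1{b_2^*}\Big\}=\frac{A_*^{-1/a_*}}T.$$
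Hence $A_*^2\le\rho_T$ and $\psi_{n,\delta}\le2\rho_T$. These two cases cover the complement of (8). Finally, $a_2\le2a_1$ implies $(b_2^*)^2\le b_1^*$. ∎

### 5.4. Proof of Theorems 2 and 3

In either scheme, let $p_b^\circ$ be the truncated estimator built from $\nu_1,\dots,\nu_{n_1}$, and let $\hat b$ be the selected bandwidth.

**• Deviations of the criterion.**

Let $d=\lceil(3\Lambda\ell+r)/\delta\rceil$. Split the last $n_0$ indices into $N=\lfloor n_0/d\rfloor\asymp T/\ell^2$ consecutive blocks, each containing between $d$ and $2d$ indices. Let $\mathcal I_0$ and $\mathcal I_1$ be the unions of the even and of the odd blocks. For $j=0,1$, set
$$\Delta_j(h)=\frac1{n_0}\sum_{i\in\mathcal I_j}\Big(\nu_i(h)-\int h\pi\Big),\qquad\Xi_j=\max_{b,b'\in\mathcal B}\Big\{2\Delta_j(p_b^\circ-p_{b'}^\circ)-\frac{\|p_b^\circ-p_{b'}^\circ\|^2}{4\ell}\Big\}.$$
Because of the truncation, $0\le\Xi_j\le C\ell$.

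The family $(\nu_i)_{i\le n_1}$ and the blocks of $\mathcal I_j$ depend on time intervals separated by at least $3\Lambda\ell$. By (4), treating them as independent changes $\mathbb E\Xi_j$ by at most $C\ell NT^{-3}$.

Under independence, condition on $(\nu_i)_{i\le n_1}$ and fix $h=p_b^\circ-p_{b'}^\circ$. Then $\Delta_j(h)$ is a sum of at most $N$ independent centered variables, each bounded by $C\ell/N$. Each has variance at most $C\|h\|^2/N^2$, by Jensen's inequality and the boundedness of the densities $\bar p_{k\delta}$ (Lemma 1). By Bernstein's inequality, with probability at least $1-e^{-u}$,
$$2\Delta_j(h)\le C\|h\|\sqrt{\frac uN}+\frac{C\ell u}N\le\frac{\|h\|^2}{4\ell}+\frac{C'\ell u}N.$$
Take a union bound over the $|\mathcal B|^2$ pairs and integrate in $u$. Returning to the true law, we obtain

$$\mathbb E(\Xi_0+\Xi_1)\le C\ell^3\log(2|\mathcal B|)/T.\tag{26}$$

**• The oracle inequality.**

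The selection criterion equals $\|p_b^\circ-\pi\|^2-\|\pi\|^2-2(\Delta_0+\Delta_1)(p_b^\circ)$. Hence, for all $b\in\mathcal B$,
$$\|p_{\hat b}^\circ-\pi\|^2\le\|p_b^\circ-\pi\|^2+\frac1{2\ell}\|p_{\hat b}^\circ-p_b^\circ\|^2+\Xi_0+\Xi_1,$$
and therefore
$$(1-1/\ell)\|p_{\hat b}^\circ-\pi\|^2\le(1+1/\ell)\|p_b^\circ-\pi\|^2+\Xi_0+\Xi_1.$$
We pass from $\pi$ to $p$ by applying $(s+t)^2\le(1+\eta)s^2+(1+1/\eta)t^2$ twice. For $1/\ell\le\eta\le1$,

$$\|p_{\hat b}^\circ-p\|^2\le(1+C\eta)\|p_b^\circ-p\|^2+\frac C\eta\|\pi-p\|^2+C(\Xi_0+\Xi_1).\tag{27}$$

It remains to compare $p_b^\circ$ with the estimator computed on the full sample. For $T\ge T_0$, Lemma 1 gives $0\le p\le\ell$, so truncation does not increase the error. Before truncation, the two estimators have the same bias. For their variances, (20) gives
$$n_1\mathcal V_{n_1}\le n\mathcal V_n+\frac2{n_1}\sum_{i\ge1}i|\Gamma_i|.$$
On $\mathcal B$, we have $V(b)\le1$ and $\log(e/(b_1b_2))\le3\ell^2$. So (19) with $j=1$ yields
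$$\frac1{n^2}\sum_{i\ge1}i|\Gamma_i|\le\frac CT\Big(1+\frac{\ell^4}T\Big)\le\frac CT.$$
Since $n/n_1\le1+C/\ell$, we get $\mathcal V_{n_1}\le(1+C/\ell)\mathcal V_n+C/T$.

Taking expectations in (27) and using (26) proves Theorem 3. In the complete case $\pi=p$, and the choice $\eta=1/\ell$ proves Theorem 2. Its last assertion follows from Proposition 1, whose logarithmic term is at most $C\ell^2/T$ on $\mathcal B$. ∎

### 5.5. Proof of Proposition 2

Inequality (12) was proved in Section 5.2. Let $0<\tau\le r$, $\varepsilon=\sqrt\tau$ and $N=\max(6,2r)$. Insert the expansion of Lemma 1 in (18). The remainder contributes at most $C\varepsilon^N\langle z\rangle^{-2}$, so that in $\mathbb L^2$,

$$\bar p_\tau=\sum_{j<N}I_j(\varepsilon)+O(\varepsilon^N),\qquad I_j(\varepsilon)(z)=\varepsilon^j\int p(z_\varepsilon)\prod_{i=1}^jF\big(\Theta_\varepsilon(z_\varepsilon,u_i,w^i)\big)\,Q_j\,d\mathbf u\,d\mathbf w,\tag{28}$$

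where $z_\varepsilon=(x,y-\varepsilon w_1^{j+1})$. For the same reason, $\|I_j(\varepsilon)\|\le C\varepsilon^j$.

**• Proof of (13).**

The term $I_0(\varepsilon)$ is the convolution of $p$, in the variable $y$, with a centered Gaussian law of variance $\sigma^2\varepsilon^2/3$. For all $t$,
$$\|p(\cdot-te_2)-p\|\le2\|p_b-p\|+|t|\,\|\partial_yp_b\|\le2\|p_b-p\|+C|t|/b_2.$$
Thus $\|\bar p_\tau-p\|\le2\|p_b-p\|+C\sqrt\tau/b_2$. As $\sum_k\omega_k=1$, (13) follows.

**• Proof of (14).**

We first check that, for every integer $k<a_2$ and every $M$,

$$\|\langle z\rangle^M\partial_y^kp\|\le C.\tag{29}$$

Fix $a'\in(k,a_2)$, and let $\|\cdot\|_{a'}$ be the $\mathbb L^2$-Sobolev norm of order $a'$ in the variable $y$. Definition 1 and $\|p\|\le C$ give $\|p\|_{a'}\le C$. If $\varphi$ is a translate of a fixed smooth cut-off, then $\|\varphi p\|_{a'}\le C$. Hölder's inequality in Fourier variables gives
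$$\|\partial_y^k(\varphi p)\|\le\|\varphi p\|^{1-k/a'}\|\varphi p\|_{a'}^{k/a'}.$$
By Lemma 1, $\|\varphi p\|$ decreases faster than any power of the translation. Summing over unit squares proves (29).

Formula (28) also defines $I_j(\varepsilon)$ for negative $\varepsilon$. The change $(\varepsilon,\mathbf w)\mapsto(-\varepsilon,-\mathbf w)$ leaves $z_\varepsilon$ and $\Theta_\varepsilon$ unchanged. It multiplies both $\varepsilon^j$ and $Q_j$ by $(-1)^j$. Hence *each $I_j$ is an even function of $\varepsilon$*.

We claim that, for $|\varepsilon|\le\sqrt r$, each $I_j(\varepsilon)$ is a polynomial in $\varepsilon$ with coefficients bounded in $\mathbb L^2$, up to an error $O(|\varepsilon|^\mu)$ in $\mathbb L^2$. For $j=0$, this follows from Taylor's formula and Definition 1, since $\mu\le a_2$.

Let $j\ge1$. The vector $\Theta_\varepsilon(z_\varepsilon,u_i,w^i)-z$ is a polynomial in $\varepsilon$. Its first coordinate is divisible by $\varepsilon^2$ and its second by $\varepsilon$. By (R$_m$), each factor $F$ in (28) is therefore a polynomial in $\varepsilon$ up to $O(|\varepsilon|^m)$. The coefficients and the constant in the error are bounded by powers of $\langle z\rangle\langle\mathbf w\rangle$.

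Let $k_0=\lceil\mu\rceil-1<a_2$. By (29) and Taylor's formula, $p(z_\varepsilon)$ is a polynomial in $\varepsilon$ up to $O(|\varepsilon|^{k_0})$ in every polynomially weighted $\mathbb L^2$ space, with constants polynomial in $\mathbf w$. Multiply these expansions and integrate against $Q_j$, which has moments of all orders. The error is $O(|\varepsilon|^{j+\min(m,k_0)})=O(|\varepsilon|^\mu)$, which proves the claim.

Average the expansions at $\varepsilon$ and $-\varepsilon$, and move the terms of degree at least $\mu$ into the error. We obtain, in $\mathbb L^2$,
$$\bar p_\tau=p+\sum_{1\le i<\mu/2}\tau^i\,\Phi_i+O(\tau^{\mu/2}),$$
where the $\Phi_i$ do not depend on $\tau$. The weights in (11) satisfy $\sum_k\omega_k=1$ and $\sum_k\omega_kk^i=0$ for $1\le i<r$. Since $\mu/2\le r$, we conclude that $\|\pi-p\|\le C\delta^{\mu/2}$. ∎

### 5.6. Proof of Corollary 2

The first bound follows from Theorem 3 with $\eta=1$, combined with (12), (14), (5) and the bandwidth of (7).

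Suppose that $\delta^{\min(\mu,2a_1)}\le\rho_T$, and take dyadic $b_j\asymp\rho_T^{1/(2a_j)}$. As $\mu\le a_2$, we have $\delta\le C\min(b_1,b_2^2)$. Hence
$$\frac1{nb_1b_2}=\frac{\delta}{Tb_1b_2}\le\frac CT\min\{b_1^{-1/2},b_2^{-1}\}\le C\rho_T.$$
Thus $V(b)\le C\rho_T$. Since $\delta^\mu\le\rho_T$, the risk of $\hat p$ is at most $C\rho_T$.

For the lower bound, it suffices to check (R$_m$) for the hypotheses used for the term $\rho_T$ in Section 5.3. The reference drift is linear and satisfies (R$_m$). Since $m<a_*-1$, we can decrease $\iota$ so that (24) gives
$$\|\partial_x^i\partial_y^j\tilde g\|_\infty\le Ch^{m-2i-j}\qquad\text{for }2i+j\le m+2.$$
In particular, the derivatives with $2i+j<m$ are bounded. Let $d=|w_1|^{1/2}+|w_2|$.

- If $d\ge h$, then $\tilde g(z+w)$ and each term of its Taylor polynomial in (R$_m$) are at most $Ch^{m-k}d^k$ for some $k\le m$.
- If $d<h$, Taylor's formula bounds the remainder by a finite sum of terms $Ch^{m-k}d^k$ with $m\le k\le m+2$.

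In both cases the remainder is at most $Cd^m$. For $\Lambda$ large enough, these hypotheses therefore belong to $\Sigma_m(a,L)$. The lower bound $\rho_T/C$ holds on this class for the whole path, and hence also for positions alone. ∎
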